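\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\mass}{\mathsf{m}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{An exact convergence test for block-coordinate forward-backward algorithms in non-smooth and non-convex optimization}
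\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-coordinate proximal gradient methods are known to converge on non-smooth, non-convex Kurdyka-{\L}ojasiewicz (K{\L}) problems under several sufficient conditions on the order of the updates and on the step sizes. We replace these conditions by one that is necessary and sufficient. An update rule is here any bounded array of block-dependent step sizes, a zero entry meaning that the block is skipped. To each rule we attach an effective time, which does not depend on the objective. For every individual rule and every K{\L} modulus, an integral test on this effective time decides convergence. If the rule passes, all trajectories have finite length and converge to critical points, and the values decrease at a rate that is optimal for that rule up to constants. If it fails, the same rule fails on a coercive function with Lipschitz gradient that satisfies the K{\L} inequality globally. In particular, a rule converges on all K{\L} problems exactly when its effective time grows linearly with the accumulated step size. We evaluate the test for multilevel, multi-timescale and random rules.
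\end{abstract}

\section{Introduction}

This paper determines the update rules for which the block-coordinate proximal gradient (BC-PG) algorithm converges on problems of the form
\begin{equation}\label{eq:problem}
\min_{\bx=(x_1,\dots,x_L)\in\Hi}\ \Psi(\bx):=f(\bx)+\sum_{\ell=1}^L g_\ell(x_\ell).
\end{equation}
Here $\Hi=\Hi_1\oplus\dots\oplus\Hi_L$ is a sum of Euclidean spaces, $f$ has a Lipschitz gradient, and the $g_\ell$ are proper and lower semicontinuous. Convexity is not assumed. At each iteration the user chooses some blocks and a step size for each of them. We call the whole array of these choices the \emph{update rule}.

\paragraph{State-of-the-art on BC-PG.}
Without convexity, convergence of the iterates is usually derived from the Kurdyka-{\L}ojasiewicz (K{\L}) property. This was done for cyclic rules in \cite{BST}, and in \cite{CPR,XY,LTP} for essentially cyclic rules, which visit all blocks within any $K$ consecutive iterations. Our starting point is the theorem of Brice\~no-Arias, Gon\c{c}alves, Lauga, Pustelnik and Riccietti \cite[Theorem 3.9]{FLEX}. It gives finite length and convergence to a critical point of \eqref{eq:problem} for essentially cyclic rules with parallel updates, and hence for multilevel schemes with a bounded number of coarse iterations. Variable metrics and composite penalties were added in \cite{Lauga}, again with cycles of bounded length. Vanishing step sizes are allowed in \cite{FGP}, for cyclic updates and under a bound on the ratios of the step sizes in consecutive cycles.

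Bounded cycles have recently been dispensed with for random rules. Smooth problems are treated in \cite{YJLY}. For objectives that are continuous on their domain and step sizes bounded away from zero, Yang \cite[Theorem 6]{Yang} proves almost sure finite length when each draw captures a fixed fraction of the available decrease with conditional probability bounded below. These are all sufficient conditions for convergence of the iterates. The characterization in \cite[Proposition 1]{Yang} is of another kind: it concerns the vanishing of residuals and is expressed in terms of the trajectory. On the negative side, the classical example of Powell \cite{Powell} shows that exact coordinate minimization can cycle.

\paragraph{Related conditions in other settings.}
For dual relaxation methods in convex programming, Tseng and Bertsekas \cite{TB} allow cycles of lengths $K_k$ with $\sum_k1/K_k=\infty$. Similar series govern linear degenerate gradient flows under generalized persistent excitation \cite{BO,CMP}. The condition used there is sharp over a class of signals, but it is not necessary for an individual signal \cite{CMP}. The quantity we introduce is a relative of these series.

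\paragraph{Contribution: a necessary and sufficient condition on the rule.}
We attach to any rule an \emph{effective time} $T(t)$, where $t$ is the accumulated step size. A K{\L} inequality $\dist(0,\partial\Psi)^2\gtrsim\omega(\Psi-\Psi(\bar\bx))$ determines a decay profile $R$ through $R'=-\omega(R)$ and $R(0)=1$. Our main result, Theorem~\ref{th:main}, states that a rule converges to a critical point on all problems with modulus $\omega$ \emph{if and only if}
\begin{equation}\label{eq:test}
(\forall c>0)\qquad \int_1^{\infty}\sqrt{\frac{R(c\,T(t))}{t}}\,dt<\infty .
\end{equation}
The trajectories then have finite length, and the worst-case rate of the values is of the form $R(cT)$. Theorem~\ref{th:all} deduces that a rule converges on all K{\L} problems if and only if
\begin{equation}\label{eq:linear}
\liminf_{t\to\infty}\ T(t)/t>0 .
\end{equation}

The sufficiency part contains \cite[Theorem 3.9]{FLEX}. It needs no bound on the length of the cycles and no relation between the step sizes of different blocks. When the $g_\ell$ are continuous on their domains, it needs no lower bound on the step sizes either. The necessity part holds rule by rule: the order and the step sizes are prescribed, and we construct a function on which they fail. The assumption on the rule therefore cannot be weakened any further. We are not aware of an earlier characterization of this kind.

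\paragraph{Outline.}
Section~\ref{sec:algo} presents the algorithm and the effective time. Section~\ref{sec:conv} states the main results and proves sufficiency. Section~\ref{sec:converse} constructs the functions that prove necessity. Section~\ref{sec:rules} applies the test to multilevel and other rules.

\paragraph{Notations.}
Vectors of $\Hi$ are bold and their blocks are plain. All Euclidean norms are written $\|\cdot\|$, and $\nabla_\ell f$ is the $\ell$-th block of $\nabla f$. The set of minimizers of $g+\|\cdot-x\|^2/(2\tau)$ is $\prox_{\tau g}(x)$. We write $A\asymp B$ when $cB\le A\le CB$ for some constants $c,C>0$.

\section{Block-coordinate forward-backward algorithm}\label{sec:algo}

\subsection{Update rules and known strategies}

We encode the choice of the blocks and of the step sizes in one array.

\begin{definition}\textbf{Update rule.}
A rule is a bounded array $\btau=(\tau^n_\ell)_{n\in\NN,\,1\le\ell\le L}$ of non-negative numbers such that $\II^n:=\{\ell\mid\tau^n_\ell>0\}$ is non-empty for every $n$.
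\end{definition}

Starting from $\bx^0\in\dom\Psi$, the algorithm reads
\begin{equation}\label{eq:algo}
\begin{array}{l}
\text{for } n=0,1,\dots\\
\left\lfloor
\begin{array}{ll}
x_\ell^{n+1}\in\prox_{\tau^n_\ell g_\ell}\big(x^n_\ell-\tau^n_\ell\nabla_\ell f(\bx^n)\big)&\text{if }\ell\in\II^n,\\[2pt]
x_\ell^{n+1}=x^n_\ell&\text{otherwise.}
\end{array}\right.
\end{array}
\end{equation}
This is the iteration of \cite{FLEX}, after deleting any iteration that updates no block. For $K\ge1$, let
\begin{equation}\label{eq:DK}
\mathcal D_K=\big\{j\in\NN\ \big|\ \II^j\cup\dots\cup\II^{j+K-1}=\{1,\dots,L\}\big\}.
\end{equation}
The rule is essentially cyclic when $\mathcal D_K=\NN$ for some $K$. Each realization of a random strategy is also a rule in our sense.

\subsection{Proposed setting}

Set $h_n=\max_\ell\tau^n_\ell$ and $t_n=\sum_{k<n}h_k$. A \emph{window} is a non-empty set of consecutive iterations $W=[a,b)=\{a,\dots,b-1\}$. Its duration, mass and yield are
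\[
|W|=t_b-t_a,\qquad \mass(W)=\min_{1\le\ell\le L}\sum_{n\in W}\tau^n_\ell,\qquad Y(W)=\min\Big\{\mass(W),\frac1{|W|}\Big\}.
\]
The yield is small if some block is hardly updated in $W$. It is also small if $W$ is so long that the partial gradients computed in it may refer to distant points. Since $\mass(W)\le|W|$, we always have $Y(W)\le1$.

\begin{definition}\textbf{Effective time.}
The effective time $T_n$ is the maximum of $\sum_iY(W_i)$ over all families of pairwise disjoint windows $W_i\subset[0,n)$.
\end{definition}

It can be computed from $T_0=0$ and $T_n=\max_{a<n}\{T_a+Y([a,n))\}$. We view a monotone sequence such as $(T_n)$ as a function of $t\ge0$ by setting $T(t)=T_n$ on $[t_n,t_{n+1})$. If $t_\infty:=\lim t_n$ is finite, we set $T(t)=\lim T_n$ for $t\ge t_\infty$.

\begin{lemma}\label{lm:time}\textbf{Properties of the effective time.}
\begin{enumerate}
\item $T_n\le\min_\ell\sum_{k<n}\tau^k_\ell\le t_n$, and $T_{n+K}\ge\frac1K\sum_{j<n}Y([j,j+K))$ for every $K\ge1$.
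\item Suppose that a real sequence satisfies $v_b-v_a\ge Y([a,b))$ whenever $n_0\le a<b$. Then $v_n-v_{n_0}\ge T_n-T_{n_0}-1$ for all $n\ge n_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The upper bound follows from $Y\le\mass$. For the lower bound, sort the windows $[j,j+K)$ into $K$ disjoint families according to $j$ modulo $K$.

2. Take a family attaining $T_n$. Its windows inside $[0,n_0)$ contribute at most $T_{n_0}$. Those inside $[n_0,n)$ contribute at most $v_n-v_{n_0}$, because $(v_k)_{k\ge n_0}$ is non-decreasing. At most one window remains.
\end{proof}

\section{Convergence of the BC-PG algorithm}\label{sec:conv}

\subsection{Preliminaries in non-convex optimization}

We write $\partial$ for the limiting subdifferential, and call $\bx$ critical if $0\in\partial\Psi(\bx)$. We use three standard facts \cite{RW}. First, $\partial\Psi(\bx)=\nabla f(\bx)+\partial g_1(x_1)\times\dots\times\partial g_L(x_L)$. Second, $u\in\prox_{\tau g}(x)$ implies $(x-u)/\tau\in\partial g(u)$. Third, if $\bz^k\to\bar\bx$, $\Psi(\bz^k)\to\Psi(\bar\bx)<\infty$ and $\dist(0,\partial\Psi(\bz^k))\to0$, then $\bar\bx$ is critical.

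\begin{definition}\label{def:KL}\textbf{K{\L} property \cite{BST}.}
The function $\Psi$ is a K{\L} function if every $\bar\bx\in\dom\partial\Psi$ admits a neighborhood $U$, a number $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to\RR_+$, with $\varphi(0)=0$, of class $C^1$ on $(0,\eta)$ with $\varphi'>0$, such that
\[
\varphi'(\Psi(\bx)-\Psi(\bar\bx))\,\dist(0,\partial\Psi(\bx))\ge1
\]
for all $\bx\in U$ with $\Psi(\bar\bx)<\Psi(\bx)<\Psi(\bar\bx)+\eta$.
\end{definition}

By the uniformization lemma of \cite{BST}, one $\varphi$ can be used at all points of a compact subset of $\dom\partial\Psi$ on which $\Psi$ is constant. We shall work with $1/\varphi'^2$ rather than with $\varphi$.

\begin{definition}\textbf{Modulus and profile.}
A modulus is a non-decreasing Lipschitz function $\omega:\RR_+\to\RR_+$ that vanishes exactly at $0$ and satisfies $\int_0^1\omega^{-1/2}<\infty$. We say that $\Psi$ is \emph{of type $\omega$} if in Definition~\ref{def:KL} one can always take for $\varphi$ a multiple of $r\mapsto\int_0^r\omega^{-1/2}$. The inequality then reads
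\begin{equation}\label{eq:KL}
\dist(0,\partial\Psi(\bx))^2\ge c_{\bar\bx}\,\omega(\Psi(\bx)-\Psi(\bar\bx))
\end{equation}
for some $c_{\bar\bx}>0$. For $r>0$ we set $\Gamma(r)=\int_r^1ds/\omega(s)$. Since $\omega$ is Lipschitz, $\Gamma(0^+)=\infty$. The \emph{profile} of $\omega$ is $R=\Gamma^{-1}:[0,\infty)\to(0,1]$.
\end{definition}

The profile solves $R'=-\omega(R)$. It is the usual worst-case decay of the values along a gradient flow, see \cite{FGP,BBJ}. The K{\L} exponent $\theta\in[1/2,1)$ corresponds to $\omega_\theta(r)=\min\{r,1\}^{2\theta}$. Requiring $\omega$ to be Lipschitz excludes no objective: every K{\L} inequality implies one of the form \eqref{eq:KL} (Lemma~\ref{lm:modulus} in the appendix).

\subsection{Assumptions on the functions}

These are the assumptions of \cite{FLEX}, with the same labels.

\begin{assumption}\leavevmode
\begin{itemize}
\item[A1] $\Psi$ is coercive, and $f,g_1,\dots,g_L$ are bounded below.
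\item[A2] $\Psi$ is a K{\L} function.
\item[A3] Each $g_\ell$ is proper and lower semicontinuous.
\item[A4] $f:\Hi\to\RR$ is $C^1$, and there are constants $\beta_{\ell,j}>0$ such that $\nabla_\ell f$ is $\beta_{\ell,j}$-Lipschitz in the block $x_j$, whatever the values of the other blocks.
\end{itemize}
\end{assumption}

By changing one block at a time and using the Cauchy-Schwarz inequality \cite[Proposition 3.4]{FLEX}, $\nabla f$ is Lipschitz with constant $\beta=(\sum_{\ell,j}\beta_{\ell,j}^2)^{1/2}$. Along displacements supported in $\II^n$, it is Lipschitz with constant $\beta_f^n=(\sum_\ell\sum_{j\in\II^n}\beta_{\ell,j}^2)^{1/2}$.

\subsection{Assumptions on the step sizes}

\begin{assumption}\leavevmode
\begin{itemize}
\item[A5] $\sup_{n,\ell}\tau^n_\ell\beta^n_f<1$.
\item[A6] For each $\ell$, either the non-zero step sizes of block $\ell$ are bounded away from zero, or the restriction of $g_\ell$ to its domain is continuous.
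\end{itemize}
\end{assumption}

A problem is \emph{admissible} for the rule $\btau$ if A1--A6 hold. The proof of \cite[Theorem 3.9]{FLEX} uses constants that are uniform over the cycles, and so requires the non-zero step sizes to stay away from $0$ and from $1/\beta^n_f$. We read that theorem with this requirement (see Remark~\ref{rk:steps}), which implies A5 and A6.

\subsection{Main result: a characterization of the convergent rules}

Until the statement of Theorem~\ref{th:main}, we fix a rule, an admissible problem and a sequence generated by \eqref{eq:algo}. We set
\[
\Delta^n_\ell=x^{n+1}_\ell-x^n_\ell,\qquad \delta_n=\sum_{\ell\in\II^n}\frac{\|\Delta^n_\ell\|^2}{\tau^n_\ell},\qquad \delta(W)=\sum_{n\in W}\delta_n,
\]
and $Q(W)=\delta(W)/Y(W)$ whenever $Y(W)>0$. Note that $\|\bx^{n+1}-\bx^n\|^2\le h_n\delta_n$.

The usual subgradient bound is taken at the end of a cycle. It deteriorates when the last update of some block has a very small step size. We use instead a point whose blocks come from different iterations. A different auxiliary point, the full proximal step, is used in \cite{Yang}.

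\begin{proposition}\label{prop:decrease}
There are constants $c_0,C_0>0$ for which the following hold.
\begin{enumerate}
\item \emph{Sufficient decrease.} For all $n$,
\begin{equation}\label{eq:decrease}
\Psi(\bx^{n+1})+c_0\delta_n\le\Psi(\bx^n).
\end{equation}
Hence $(\bx^n)$ is bounded, $\Psi(\bx^n)$ decreases to a finite limit $\Psi_\infty$, and $\sum_n\delta_n<\infty$.
\item \emph{Subgradient bound at a hybrid point.} Let $W=[a,b)$ satisfy $Y(W)>0$. There are $n_1,\dots,n_L\in W$ with $\ell\in\II^{n_\ell}$ such that $\bz=\bz(W):=(x_\ell^{n_\ell+1})_{1\le\ell\le L}$ satisfies
\begin{gather}
\max_{a\le n\le b}\|\bz-\bx^n\|^2\le C_0Q(W),\qquad \dist(0,\partial\Psi(\bz))^2\le C_0Q(W),\label{eq:hyb1}\\
\Psi(\bx^b)-C_0Q(W)\le\Psi(\bz)\le\Psi(\bx^a)+C_0Q(W).\label{eq:hyb2}
\end{gather}
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{1.} For $\ell\in\II^n$ and $u\in\Hi_\ell$, the definition of the proximity operator gives
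\begin{equation}\label{eq:prox}
g_\ell(x^{n+1}_\ell)+\langle\nabla_\ell f(\bx^n),x_\ell^{n+1}-u\rangle+\frac{\|\Delta^n_\ell\|^2}{2\tau^n_\ell}\le g_\ell(u)+\frac{\|u-x^n_\ell\|^2}{2\tau^n_\ell}.
\end{equation}
Take $u=x^n_\ell$, sum over $\ell\in\II^n$ and add the descent inequality for $f$ with constant $\beta^n_f$. This gives \eqref{eq:decrease} with $c_0=\frac12(1-\sup_{n,\ell}\tau^n_\ell\beta_f^n)$. The other claims follow from A1.

\textbf{2.} Write $Q=Q(W)$ and $D=\sum_{n\in W}\|\bx^{n+1}-\bx^n\|$. By Cauchy-Schwarz, $D^2\le|W|\,\delta(W)\le Q$. Each block is updated in $W$, because $\mass(W)>0$. Let $n_\ell$ minimize $\|\Delta^n_\ell\|/\tau^n_\ell$ among the updates of block $\ell$ in $W$. A minimum is at most a weighted mean, so
\[
\sum_{\ell=1}^L\Big\|\frac{\Delta_\ell^{n_\ell}}{\tau_\ell^{n_\ell}}\Big\|^2\le\frac{\delta(W)}{\mass(W)}\le Q .
\]
We also have $\|\bz-\bx^n\|\le\sqrt L\,D$ for $a\le n\le b$. The vector with blocks
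$-\Delta_\ell^{n_\ell}/\tau_\ell^{n_\ell}-\nabla_\ell f(\bx^{n_\ell})+\nabla_\ell f(\bz)$
belongs to $\partial\Psi(\bz)$, and its norm is at most $\sqrt Q+L\beta D$. This proves \eqref{eq:hyb1}.

To compare the values, let $\psi_\ell(u)=g_\ell(u)+\langle\nabla_\ell f(\bx^a),u-x^a_\ell\rangle$. By \eqref{eq:prox} with $u=x_\ell^n$,
\[
(\forall n\in W)\qquad\psi_\ell(x^{n+1}_\ell)\le\psi_\ell(x^n_\ell)+\beta D\|\Delta^n_\ell\|,
\]
which is trivial when $\ell\notin\II^n$. Summing over $n\le n_\ell$ and over $n>n_\ell$ gives
\[
\psi_\ell(x^b_\ell)-\beta D^2\le\psi_\ell(z_\ell)\le\psi_\ell(x^a_\ell)+\beta D^2 .
\]
For every $\bx\in\dom\Psi$ we have $|\Psi(\bx)-f(\bx^a)-\sum_\ell\psi_\ell(x_\ell)|\le\frac\beta2\|\bx-\bx^a\|^2$. Applying this at $\bz$, $\bx^a$ and $\bx^b$ yields $\Psi(\bx^b)-2L\beta D^2\le\Psi(\bz)\le\Psi(\bx^a)+2L\beta D^2$, and \eqref{eq:hyb2} follows.
\end{proof}

For a general rule we do not know in advance that all limit points are critical. We therefore single out some of them.

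\begin{definition}\textbf{Null sequences and their limit points.}
A sequence of windows $W_k=[a_k,b_k)$ is \emph{null} if $a_k\to\infty$, $Y(W_k)>0$ and $Q(W_k)\to0$. We denote by $\Omega$ the set of all limits of $\bx^{a_k}$ along null sequences.
\end{definition}

\begin{lemma}\label{lm:limit}\textbf{Properties of $\Omega$.}
The set $\Omega$ is compact, its points are critical, and $\Psi=\Psi_\infty$ on $\Omega$. If $T_n\to\infty$, then $\Omega\ne\emptyset$.
\end{lemma}

\begin{proof}
The set is bounded, and it is closed by a diagonal argument. Let $(W_k)$ be null with $\bx^{a_k}\to\bar\bx$, and put $\bz^k=\bz(W_k)$. By \eqref{eq:hyb1} and \eqref{eq:hyb2},
\[
\bz^k\to\bar\bx,\qquad\max_{a_k\le n\le b_k}\|\bx^n-\bar\bx\|\to0,\qquad\dist(0,\partial\Psi(\bz^k))\to0,\qquad\Psi(\bz^k)\to\Psi_\infty .
\]
Lower semicontinuity gives $\bar\bx\in\dom\Psi$. We claim that $g_\ell(z^k_\ell)\to g_\ell(\bar x_\ell)$ for each $\ell$. This is clear if $g_\ell$ is continuous on its domain. Otherwise the non-zero steps of block $\ell$ are bounded away from zero by A6. Then \eqref{eq:prox} with $n=n_\ell$ and $u=\bar x_\ell$ gives $\limsup_k g_\ell(z^k_\ell)\le g_\ell(\bar x_\ell)$, and the claim follows from A3. Thus $\Psi(\bar\bx)=\Psi_\infty$ and $\bar\bx$ is critical.

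If $\Omega=\emptyset$, there is no null sequence. So for some $j\geq1$, every window $W=[a,b)$ with $a\ge j$ satisfies $j\,\delta(W)\ge Y(W)$. Lemma~\ref{lm:time} with $v_n=j\sum_{k<n}\delta_k$ shows that $(T_n)$ is bounded.
\end{proof}

\begin{proposition}\label{prop:rate}\textbf{Decay in effective time.}
Suppose that $T_n\to\infty$ and let $r_n=\Psi(\bx^n)-\Psi_\infty$. There are a modulus, with profile $R$, and a constant $c>0$ such that $r_n\le R(cT_n)$ for all large $n$. If $\Psi$ is of type $\omega$, this modulus can be taken to be $\omega$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lm:limit}, uniformization and Lemma~\ref{lm:modulus}, there is a modulus $\omega$ for which \eqref{eq:KL} holds at every point of $\Omega$. If a type is given, we use it. Let $M$ be a Lipschitz constant of $\omega$. We may assume that $r_n>0$ for all $n$. We claim that there are $n_0$ and $c_1>0$ such that
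\begin{equation}\label{eq:window}
\delta(W)\ge c_1Y(W)\,\omega(r_b)\qquad\text{for all }W=[a,b)\text{ with }a\ge n_0 .
\end{equation}
Otherwise there are windows $W_k=[a_k,b_k)$ with $a_k\ge k$, $Y(W_k)>0$ and
\[
Q_k:=Q(W_k)<\omega(r_{b_k})/k\le Mr_{b_k}/k .
\]
They form a null sequence. Along a subsequence, $\bz^k=\bz(W_k)$ tends to some $\bar\bx\in\Omega$, and $\Psi(\bz^k)\to\Psi(\bar\bx)=\Psi_\infty$. By \eqref{eq:hyb2}, $\Psi(\bz^k)-\Psi_\infty\ge r_{b_k}-C_0Q_k>0$ for large $k$. Hence \eqref{eq:KL} applies, and with \eqref{eq:hyb1} it gives
\[
C_0Q_k\ge c_{\bar\bx}\,\omega(r_{b_k}-C_0Q_k)\ge c_{\bar\bx}\big(\omega(r_{b_k})-MC_0Q_k\big).
\]
This contradicts $Q_k/\omega(r_{b_k})\to0$, and \eqref{eq:window} is proved.

For the windows in \eqref{eq:window}, the bounds \eqref{eq:decrease} and $Y(W)\le1$ now give
\[
Y(W)\,\omega(r_a)\le Y(W)\,\omega(r_b)+M(r_a-r_b)\le\frac{r_a-r_b}{2c},\qquad\text{where }\frac1{2c}:=\frac1{c_0c_1}+M .
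\]
Therefore $\Gamma(r_b)-\Gamma(r_a)\ge(r_a-r_b)/\omega(r_a)\ge2c\,Y(W)$. By Lemma~\ref{lm:time}, $\Gamma(r_n)-2cT_n$ is bounded below. Since $T_n\to\infty$, we get $\Gamma(r_n)\ge cT_n$ for large $n$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\btau$ be a rule, and let $\omega$ be a modulus with profile $R$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The rule passes the test \eqref{eq:test}.
\item For every admissible problem of type $\omega$, every sequence generated by \eqref{eq:algo} has finite length and converges to a critical point $\widehat\bx$.
\item For every admissible problem of type $\omega$ with $\Hi_\ell=\RR^3$ and $g_\ell=0$ for all $\ell$, every sequence generated by \eqref{eq:algo} converges to a critical point.
\end{enumerate}
When they hold, each sequence in \textup{(ii)} satisfies, for some $c,C>0$ and all large $n$,
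\begin{equation}\label{eq:rates}
\Psi(\bx^n)-\Psi(\widehat\bx)\le R(cT_n),\qquad
\sum_{k\ge n}\|\bx^{k+1}-\bx^k\|\le C\int_{t_n/2}^\infty\sqrt{\frac{R(c\,T(t))}{t}}\,dt .
\end{equation}
Moreover, for every $c>0$, some sequence as in \textup{(iii)} then satisfies $\Psi(\bx^n)-\Psi(\widehat\bx)\ge c'R(cT_n)$ for some $c'>0$ and all large $n$.
\end{theorem}

\begin{proof}
\textbf{(i)$\Rightarrow$(ii).} The test forces $T_n\to\infty$, and hence $t_n\to\infty$. Define the speed $v(t)=\|\bx^{n+1}-\bx^n\|/h_n$ on $[t_n,t_{n+1})$. Then $\int_{t_n}^{t_{n+1}}v^2\le\delta_n$, so $\int_t^\infty v^2\le r(t)/c_0$ by \eqref{eq:decrease}. Cauchy-Schwarz gives $\int_t^{2t}v\le\sqrt{t\,r(t)/c_0}$. By Fubini's theorem, for $n\ge1$,
\[
\ln2\sum_{k\ge n}\|\bx^{k+1}-\bx^k\|=\ln2\int_{t_n}^\infty v\le\int_{t_n/2}^\infty\Big(\int_t^{2t}v\Big)\frac{dt}t\le\frac1{\sqrt{c_0}}\int_{t_n/2}^\infty\sqrt{\frac{r(t)}t}\,dt .
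\]
Proposition~\ref{prop:rate} and \eqref{eq:test} show that the length is finite, so $(\bx^n)$ has a limit $\widehat\bx$. By Lemma~\ref{lm:limit}, $\Omega=\{\widehat\bx\}$. Thus $\widehat\bx$ is critical, $\Psi(\widehat\bx)=\Psi_\infty$, and \eqref{eq:rates} follows.

\textbf{(ii)$\Rightarrow$(iii)} is immediate.

\textbf{(iii)$\Rightarrow$(i).} Suppose first that $t_\infty<\infty$. Take $f=\frac\alpha2\|\cdot\|^2$ with $0<\alpha L\sup_nh_n\le\frac12$. This problem is admissible and of type $\omega$. For $\bx^0\neq0$, the iterates $x^n_\ell=\prod_{k<n}(1-\alpha\tau^k_\ell)\,x_\ell^0$ have a non-zero limit, which is not critical. So (iii) implies $t_n\to\infty$. We may then apply Proposition~\ref{prop:converse} below with any $c>0$. Its alternative (a) is excluded by (iii). Its alternative (b) gives (i), together with the last assertion of the theorem.
\end{proof}

\subsection{Some consequences}

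We first characterize the rules that work under the K{\L} assumption alone, which is the setting of \cite{FLEX}.

\begin{theorem}\label{th:all}
If a rule satisfies \eqref{eq:linear}, then for every admissible problem, every sequence generated by \eqref{eq:algo} has finite length and converges to a critical point. If it does not, there are an admissible problem with $g_1=\dots=g_L=0$ and a starting point for which the iterates do not converge to a critical point.
\end{theorem}

\begin{proof}
Under \eqref{eq:linear}, Lemma~\ref{lm:dyadic} shows that the test holds for every modulus. In particular it holds for the modulus supplied by Proposition~\ref{prop:rate}, and the proof of (i)$\Rightarrow$(ii) applies unchanged.

If \eqref{eq:linear} fails, choose $s_j\to\infty$ such that $A_j:=4^{-j}s_j\ge1+T(s_j)$. Let
\[
u(s)=Z\sum_{j\ge1}\frac{e^{-s/A_j}}{2^jA_j},\qquad R(s)=\int_s^\infty u^2,
\]
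where $Z>0$ is chosen so that $R(0)=1$. The function $u$ is integrable on $\RR_+$ and $0<-u'\le u$. Define $\omega(R(s))=u(s)^2$, with $\omega(0)=0$ and $\omega$ constant on $[1,\infty)$. Then $\omega'(R(s))=-2u'(s)/u(s)\in(0,2]$ and $\int_0^1\omega^{-1/2}=\int_0^\infty u<\infty$. So $\omega$ is a modulus, and its profile is $R$. Keeping only the $j$-th term of $u$ gives
\[
s_jR(T(s_j))\ge s_jR(A_j)\ge Z^2e^{-2}/2 .
\]
By Lemma~\ref{lm:dyadic} the test fails for $\omega$, and Theorem~\ref{th:main} concludes.
\end{proof}

\begin{corollary}\label{cor:theta}\textbf{K{\L} exponents.}
For $\omega=\omega_\theta$, the test \eqref{eq:test} is equivalent to
\[
\frac{T(t)}{\ln t}\to\infty\quad\text{if }\theta=\tfrac12,\qquad\quad
\int_1^\infty\frac{dt}{\sqrt t\,(1+T(t))^{1/(4\theta-2)}}<\infty\quad\text{if }\theta\in(\tfrac12,1).
\]
\end{corollary}

\begin{proof}
For $\theta>1/2$ we have $R(s)=(1+(2\theta-1)s)^{-1/(2\theta-1)}$. For $\theta=1/2$ we have $R(s)=e^{-s}$, and the stated condition clearly implies the test. Conversely, the test and Lemma~\ref{lm:dyadic} give $te^{-cT(t)}\to0$ for every $c>0$.
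\end{proof}

\begin{remark}\textbf{Convex regularizers.}
The sufficiency proofs use A5 only through \eqref{eq:decrease}. If the $g_\ell$ are convex, the proximal subproblems are strongly convex, and the quadratic term on the left of \eqref{eq:prox} doubles when $u=x_\ell^n$. It is then enough to assume $\sup_{n,\ell}\tau^n_\ell\beta^n_f<2$.
\end{remark}

\section{A worst-case function for a prescribed rule}\label{sec:converse}

This section proves the result used in the last part of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:converse}
Let $\btau$ be a rule with $t_n\to\infty$, let $\omega$ be a modulus and let $c>0$. There are a function $f$ on $(\RR^3)^L$, a point $\bx^0$ and $c'>0$ with the following properties. The problem $\Psi=f$ is admissible and of type $\omega$, with $\min f=0$ and $\|\nabla f\|^2\ge c'\omega(f)$ everywhere. The iterates satisfy $f(\bx^n)\to0$, and at least one of the following holds.
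\begin{enumerate}[label=\textup{(\alph*)}]
\item For some $\ell$, the limit points of $(x^n_\ell)$ form a circle.
\item $\int_1^\infty\sqrt{R(cT(t))/t}\,dt<\infty$, and $f(\bx^n)\ge c'R(cT_n)$ for all large $n$.
\end{enumerate}
\end{proposition}

The K{\L} inequality forces the gradient to be large in some block. We keep this large component in whichever block the rule is currently neglecting, and show that this costs no more than the effective time. We then prescribe the trajectory and interpolate a function along it. Building examples by interpolation or extension is a familiar approach \cite{THG,BP,BL}. The additional difficulty here is to obtain the K{\L} inequality away from the trajectory.

For $s\ge1$, replacing $(\btau,f)$ by $(\btau/s,sf)$ preserves the iterates and admissibility, divides $t_n$ by $s$, and changes $T_n$ by a factor in $[1/s,s]$. Replacing $\omega$ by $\omega/s$ changes $R$ into $R(\cdot/s)$. Since $c$ is arbitrary, we may assume that
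\[
h_n\le1\ \text{ for all } n,\qquad\omega\text{ is $1$-Lipschitz.}
\]
In this section $C$ denotes constants that depend \emph{only on $L$}. We use a parameter $\alpha\in(0,\frac1{4L}]$, which will be fixed at the very end in terms of $L$.

\subsection{Placing the gradient in the neglected blocks}

The radii $\rho_\ell$ in the next proof are the averaging functions introduced by Otelbaev for Sturm-Liouville operators \cite{MO}. They also appear in the theory of Schr\"odinger operators \cite{Shen}.

\begin{lemma}\label{lm:weights}\textbf{Slowly varying weights.}
There are numbers $u^n_\ell\in(0,1]$ with $\max_\ell u^n_\ell=1$ such that, with $\underline u_n=\min_\ell u^n_\ell$ and $d_n=\sum_\ell\tau^n_\ell(u^n_\ell)^2$,
\[
\underline u_n\ge\frac1{3\max\{1,\alpha t_n\}},\qquad|u^{n+1}_\ell-u^n_\ell|\le2\alpha h_n\underline u_n,\qquad\sum_{k<n}d_k\le\frac C{\alpha^2}(1+T_n).
\]
\end{lemma}

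\begin{proof}
Let $\mu_\ell$ be the measure on $\RR$ with density $\tau^n_\ell/h_n$ on $[t_n,t_{n+1})$ and density $1$ on $(-\infty,0)$. For $t\in\RR$, let $\rho_\ell(t)$ be the unique positive solution of
\[
\rho_\ell(t)\,\mu_\ell\big([t-\rho_\ell(t),t+\rho_\ell(t)]\big)=1,
\]
and set $\rho=\max_\ell\rho_\ell$. The densities are at most $1$, so $\rho_\ell\ge1/2$. The density on the negative axis gives $\rho_\ell(t)\le t+1$ for $t\ge0$. The interval of center $s$ and radius $\rho_\ell(t)+|s-t|$ contains the interval of center $t$ and radius $\rho_\ell(t)$. Hence $\rho_\ell$ and $\rho$ are $1$-Lipschitz. Define
\[
u^n_\ell=\frac{1+\alpha\rho_\ell(t_n)}{1+\alpha\rho(t_n)} .
\]
Then $\max_\ell u_\ell^n=1$ and $\underline u_n\ge1/(1+\alpha\rho(t_n))$, which gives the first bound. From $n$ to $n+1$, the numerator and the denominator each change by at most $\alpha h_n$. So $|u^{n+1}_\ell-u^n_\ell|\le2\alpha h_n/(1+\alpha\rho(t_n))$, which gives the second bound.

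For the third bound, note that $u^k_\ell\le3\rho_\ell(t_k)/(\alpha\rho(t_k))$. On $[t_k,t_{k+1}]$, both $\rho_\ell$ and $\rho$ vary by a factor of at most $3$. Therefore
\begin{equation}\label{eq:w1}
\sum_{k<n}d_k\le\frac C{\alpha^2}\sum_{\ell=1}^L\int_0^{t_n}\frac{\rho_\ell^2}{\rho^2}\,d\mu_\ell .
\end{equation}
Let $t\ge0$ and $s\in[t-\rho_\ell(t)/2,t]$. Then $s\ge-1/2$, $|s-t|\le\rho_\ell(t)/2\le\rho_\ell(s)$ and $\rho(s)\le\frac32\rho(t)$. It follows that
\[
\frac{\rho_\ell(t)^2}{\rho(t)^2}\le9\int_{t-\rho_\ell(t)/2}^t\frac{\rho_\ell(s)}{\rho(s)^2}\,ds .
\]
Integrating in $t$, and using Fubini's theorem and the definition of $\rho_\ell(s)$, we get
\begin{equation}\label{eq:w2}
\int_0^{t_n}\frac{\rho_\ell^2}{\rho^2}\,d\mu_\ell\le9\int_{-1/2}^{t_n}\frac{\rho_\ell(s)\,\mu_\ell([s-\rho_\ell(s),s+\rho_\ell(s)])}{\rho(s)^2}\,ds=9\int_{-1/2}^{t_n}\frac{ds}{\rho(s)^2}.
\end{equation}

It remains to compare the last integral with $T_n$. Let
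\[
F_1=\{s\in[0,t_n]\mid3\rho(s)\le\min\{s,t_n-s\}\}.
\]
On $[-\frac12,t_n]\setminus F_1$ we have $\rho(s)\ge\max\{\frac12,\frac13\min\{s,t_n-s\}\}$, so this part contributes at most an absolute constant. As long as the compact set $F_i$ is non-empty, let $s_i$ minimize $\rho$ on it, and set
\[
F_{i+1}=\{s\in F_i\mid|s-s_i|\ge3\rho(s)+3\rho(s_i)\}.
\]
The intervals $J_i=[s_i-3\rho(s_i),s_i+3\rho(s_i)]$ lie in $[0,t_n]$, have disjoint interiors and have length at least $3$. So the procedure stops. On $F_i\setminus F_{i+1}$ we have $\rho(s)\ge\max\{\rho(s_i),|s-s_i|/6\}$, whence
\[
\int_{F_i\setminus F_{i+1}}\rho^{-2}\le\frac{24}{\rho(s_i)} .
\]
Let $W_i=[a,b)$ be the smallest window such that $[t_a,t_b]\supset[s_i-\rho(s_i),s_i+\rho(s_i)]$. Since $h_k\le1\le2\rho(s_i)$, we have $[t_a,t_b]\subset J_i$. Thus the $W_i$ are disjoint subsets of $[0,n)$ and $|W_i|\le6\rho(s_i)$. Also $\mass(W_i)\ge\min_\ell1/\rho_\ell(s_i)=1/\rho(s_i)$. Hence $Y(W_i)\ge1/(6\rho(s_i))$ and $\int_{F_1}\rho^{-2}\le144\,T_n$. With \eqref{eq:w1} and \eqref{eq:w2}, this proves the third bound.
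\end{proof}

\subsection{Choosing the size of the partial gradients}

We next construct numbers $a^n_\ell$ that will be the norms $\|\nabla_\ell f(\bx^n)\|$. Given such numbers, we write
\[
l_n=\sum_\ell\tau^n_\ell a^n_\ell,\qquad\delta_n=\sum_\ell\tau^n_\ell(a^n_\ell)^2,\qquad E_n=\sum_{k\ge n}\delta_k .
\]

\begin{lemma}\label{lm:sizes}
There are $\kappa\in(0,\alpha]$, a non-increasing sequence $\lambda_n\to0$ with $\lambda_0\le\alpha$, and numbers $a_\ell^n>0$ such that:
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $E_n\le\min_\ell a^n_\ell$, $\ \max_\ell a^n_\ell=\lambda_n/2$, and $\lambda_n^2\ge\kappa^2\omega(2E_n)$;
\item $\lambda_n^2-\lambda_{n+1}^2\le8\alpha\delta_n$, and hence $\lambda_n^2\le8\alpha E_n$;
\item $\lambda_n-\lambda_{n+1}\le4\alpha l_n\le\lambda_n/2$ and $|a^{n+1}_\ell-a^n_\ell|\le4\alpha l_n$;
\item if $\sum_nl_n<\infty$, then $\int_1^\infty\sqrt{R(cT(t))/t}\,dt<\infty$, and $E_n\ge\frac{\kappa^2}{16\alpha}R(cT_n)$ for large $n$.
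\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} By Lemma~\ref{lm:weights}, there is $\epsilon\in(0,\alpha]$ such that $4\epsilon\sum_{k<n}d_k\le\frac c2(1+T_n)$ for all $n$. Since $q/\sqrt{\omega(q)}\le\int_0^q\omega^{-1/2}\to0$ as $q\to0$, there is $q_0\in(0,\alpha]$ such that $q^2\le\alpha\,\omega(q)$ on $(0,q_0]$. Define
\begin{equation}\label{eq:q}
q_{n+1}=q_n-\epsilon d_n\omega(q_n)-h_nq_n^2 .
\end{equation}
As $\epsilon d_n\le\alpha L\le1/4$ and $q_0\le1/4$, we have $q_n/2\le q_{n+1}<q_n$. Also $\sum_nh_nq_n^2\le q_0$, so $q_n\to0$.

For $j\in\NN$, let $p_j=q(2^j)-q(2^{j+1})$ and $v_j=\sqrt{2^{-j}p_j}$. Set
\[
\mathcal J=\{j\mid 2^j\ge1/\alpha\ \text{ and }\ v_j^2\le\omega(q(2^j))\}.
\]
Let $s(t)=2^{-j}v_j\dist(t,\{2^{j-1},2^j\})$ on $[2^{j-1},2^j]$ for $j\in\mathcal J$, and $s(t)=0$ elsewhere. Put $s_n=s(t_n)$. If $j\in\mathcal J$ and $2^j\ge t_n$, then $v_j\le\sqrt{\omega(q_n)}$, and $2^{-j}\le3\alpha\underline u_n$ by Lemma~\ref{lm:weights}. Moreover, for $j\in\mathcal J$, the $h_k$ with $t_k\in[2^{j-1},2^j]$ sum to at most $2^j$. Consequently
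\begin{equation}\label{eq:s}
s_n\le\sqrt{\omega(q_n)},\qquad|s_{n+1}-s_n|\le3\alpha h_n\underline u_n\sqrt{\omega(q_n)},\qquad\sum_{k\ge n}h_ks_k^2\le\sum_{j:\,2^j\ge t_n}p_j\le q_n .
\end{equation}
Finally, define
\[
\kappa=\frac\epsilon{2L},\qquad\lambda_n=\kappa\sqrt{\omega(q_n)},\qquad a^n_\ell=\frac12\max\Big\{\lambda_nu^n_\ell,\ \kappa s_n,\ \frac{\kappa q_n}{\sqrt\alpha}\Big\}.
\]

\emph{(P1).} The three terms in the maximum are at most $\lambda_n$, so $\max_\ell a^n_\ell=\lambda_n/2$. By \eqref{eq:q},
\[
\delta_n\le\frac{\kappa^2L}4\Big(\frac{q_n-q_{n+1}}\epsilon+h_ns_n^2\Big).
\]
Summing and using \eqref{eq:s} gives $E_n\le\kappa^2Lq_n/(2\epsilon)=\kappa q_n/4$. The other two inequalities follow.

\emph{(P2).} We have $\delta_n\ge\frac{\kappa^2}4\max\{d_n\omega(q_n),h_nq_n^2/\alpha\}$. Hence
\begin{equation}\label{eq:qE}
\lambda_n^2-\lambda_{n+1}^2\le\kappa^2(q_n-q_{n+1})\le8\alpha\delta_n .
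\end{equation}

\emph{(P3).} The bounds on $\lambda_n-\lambda_{n+1}$ follow from (P2), $\delta_n\le\lambda_nl_n/2$ and $l_n\le L\lambda_n/2$. Next, each of $h_n\lambda_n\underline u_n$, $\lambda_nd_n$ and $h_n\kappa q_n/\sqrt\alpha$ is at most $2l_n$. Using Lemma~\ref{lm:weights}, \eqref{eq:s} and $\omega(q_n)\le q_n\le\alpha$, we obtain
\[
|\lambda_{n+1}u^{n+1}_\ell-\lambda_nu^n_\ell|\le8\alpha l_n,\qquad\kappa|s_{n+1}-s_n|\le6\alpha l_n,
\]
\[
\frac{\kappa(q_n-q_{n+1})}{\sqrt\alpha}\le\epsilon\lambda_nd_n+2q_nl_n\le4\alpha l_n .
\]
Thus $|a^{n+1}_\ell-a^n_\ell|\le4\alpha l_n$.

\emph{(P4).} Suppose that $\sum_nl_n<\infty$. Then $\sum_nh_nq_n$ and $\sum_nh_ns_n$ are finite. Choose $N$ with $\sum_{n\ge N}h_nq_n\le1/2$. For $n\ge N$, set
\[
\Pi_n=\prod_{N\le k<n}(1-h_kq_k)\in[\tfrac12,1],\qquad\tilde q_n=q_n/\Pi_n\in[q_n,2q_n].
\]
By \eqref{eq:q},
\[
0\le\tilde q_n-\tilde q_{n+1}=\frac{\epsilon d_n\omega(q_n)}{\Pi_{n+1}}\le2\epsilon d_n\omega(\tilde q_n)\le\frac12\omega(\tilde q_n).
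\]
Thus $\omega(\tilde q_{n+1})\ge\omega(\tilde q_n)/2$, and so $\Gamma(\tilde q_{n+1})-\Gamma(\tilde q_n)\le4\epsilon d_n$. Summing gives
\[
\Gamma(2q_n)\le\Gamma(\tilde q_n)\le\Gamma(q_N)+\tfrac c2(1+T_n).
\]
The left side tends to infinity, so $T_n$ does too. Hence $2q_n\ge R(cT_n)$ for large $n$. By \eqref{eq:qE}, $E_n\ge\kappa^2q_n/(8\alpha)$, and the lower bound on $E_n$ follows.

For large $j\in\mathcal J$, we have $s\ge v_j/8$ on the middle half of $[2^{j-1},2^j]$, and the $h_k$ with $t_k$ in that half sum to at least $2^{j-3}$. Hence $\sum_{j\in\mathcal J}\sqrt{2^jp_j}=\sum_{j\in\mathcal J}2^jv_j<\infty$. For large $j\notin\mathcal J$,
\[
\sqrt{2^jp_j}\le\frac{p_j}{\sqrt{\omega(q(2^j))}}\le\int_{q(2^{j+1})}^{q(2^j)}\omega^{-1/2},
\]
and these terms are summable as well. Lemma~\ref{lm:dyadic} gives $\int_1^\infty\sqrt{q(t)/t}\,dt<\infty$. Since $R(cT(t))\le2q(t)$ for large $t$, the proof is complete.
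\end{proof}

\subsection{The trajectory and its interpolation}

Identify $\Hi_\ell=\RR^3$ with $\RR\times\mathbb C$ and write $x_\ell=(y_\ell,\xi_\ell)$. Let $\be\in\Hi$ have all its blocks equal to $(1,0)$, and let $\sigma(\bx)=\langle\be,\bx\rangle=\sum_\ell y_\ell$. With $\vartheta^0_\ell=0$, define
\[
b^n_\ell=a^n_\ell\sqrt{1-(a^n_\ell/\lambda_n)^2},\qquad\vartheta^{n+1}_\ell=\vartheta^n_\ell+\tau^n_\ell b^n_\ell,
\]
\[
\gamma^n_\ell=\Big(\frac{(a^n_\ell)^2}{\lambda_n},\ b^n_\ell e^{i\vartheta^n_\ell}\Big),\qquad x^{n+1}_\ell=x^n_\ell-\tau^n_\ell\gamma^n_\ell .
\]
Then $\|\gamma^n_\ell\|=a^n_\ell$ and $\frac{\sqrt3}2a^n_\ell\le b^n_\ell\le a^n_\ell$. The numbers $\sigma_n=\sigma(\bx^n)$ satisfy $\sigma_n-\sigma_{n+1}=\delta_n/\lambda_n>0$, and by (P1),
\[
\sum_n\frac{\delta_n}{\lambda_n}\le\frac1\kappa\sum_n\frac{E_n-E_{n+1}}{\sqrt{\omega(E_n)}}\le\frac1\kappa\int_0^{E_0}\omega^{-1/2}<\infty .
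\]
We can therefore choose $\bx^0$ so that $y^n_\ell\to0$ for every $\ell$. Then $\sigma_n$ decreases strictly to $0$.

By Taylor's formula, the increments of $\xi^n_\ell-ie^{i\vartheta^n_\ell}$ have modulus at most $(\tau^n_\ell b^n_\ell)^2\le\delta_n$. So this sequence converges, and $(\bx^n)$ is bounded. If $\sum_nl_n=\infty$, then some $\vartheta^n_\ell$ tends to infinity with increments tending to zero. Hence
\begin{equation}\label{eq:circle}
\sum_nl_n=\infty\quad\Longrightarrow\quad\text{the limit points of some block }(x_\ell^n)\text{ form a circle.}
\end{equation}

We split the prescribed gradient as $(\gamma^n_\ell)_\ell=\lambda_n\be+\bw^n$. Direct computation gives $\langle w^n_\ell,\gamma^n_\ell\rangle=0$ and $\|w^n_\ell\|^2=\lambda_n^2-(a^n_\ell)^2$. Together with $\max_\ell a^n_\ell=\lambda_n/2$, this yields
\begin{equation}\label{eq:w}
\langle\bw^n,\bx^{n+1}-\bx^n\rangle=0,\qquad\|\bw^n\|\le\sqrt L\,\lambda_n,\qquad\langle\bw^n,\be\rangle\ge-\big(L-\tfrac14\big)\lambda_n .
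\end{equation}

\begin{lemma}\label{lm:H}\textbf{Interpolation.}
There are $C_1\ge8L$, depending only on $L$, and $H\in C^1(\Hi)$ such that $H(\bx^n)=0$ and $\nabla H(\bx^n)=\bw^n$ for all $n$, and $\nabla H$ is Lipschitz with constant $\Lambda:=C_1\alpha$.
\end{lemma}

\begin{proof}
The points $\bx^n$ are distinct. By Theorem~\ref{th:whitney}, it suffices to show that for $m<n$ and $j\in\{m,n\}$,
\begin{equation}\label{eq:whitney}
\|\bw^n-\bw^m\|\le C\alpha\|\bx^n-\bx^m\|,\qquad|\langle\bw^j,\bx^n-\bx^m\rangle|\le C\alpha\|\bx^n-\bx^m\|^2 .
\end{equation}
Let $P=\sum_{m\le k<n}l_k$.

\emph{Case $P\le1$.} The functions $a^2/\lambda$ and $a\sqrt{1-a^2/\lambda^2}$ have bounded gradients on the convex cone $\{0<a\le\lambda/2\}$. Also $b^k_\ell|\vartheta^{k+1}_\ell-\vartheta^k_\ell|\le\lambda_0l_k\le\alpha l_k$. So (P3) gives $\|\bw^{k+1}-\bw^k\|\le C\alpha l_k$. Hence $\|\bw^j-\bw^k\|\le C\alpha P$ for $m\le k\le n$. By \eqref{eq:w} and $\|\bx^{k+1}-\bx^k\|\le l_k$,
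\[
|\langle\bw^j,\bx^n-\bx^m\rangle|=\Big|\sum_{m\le k<n}\langle\bw^j-\bw^k,\bx^{k+1}-\bx^k\rangle\Big|\le C\alpha P^2 .
\]
Each angle varies by at most $1$ between the iterations $m$ and $n$. Projecting on the direction $e^{i\vartheta^m_\ell}$ gives
\[
|\xi^n_\ell-\xi^m_\ell|\ge\cos(1)\sum_{m\le k<n}\tau^k_\ell b^k_\ell\ge\frac13\sum_{m\le k<n}\tau^k_\ell a^k_\ell .
\]
Summing over $\ell$ gives $P\le3\sqrt L\,\|\bx^n-\bx^m\|$, and \eqref{eq:whitney} follows.

\emph{Case $P>1$.} By (P1), $E_k-E_{k+1}=\delta_k\ge l_kE_k$, so $E_n\le e^{-P}E_m\le E_m/2$. With (P2),
\[
\sqrt L\,\|\bx^n-\bx^m\|\ge\sigma_m-\sigma_n\ge\frac{E_m-E_n}{\lambda_m}\ge\frac{\lambda_m}{16\alpha}.
\]
Hence $\|\bw^j\|\le\sqrt L\,\lambda_m\le16L\alpha\|\bx^n-\bx^m\|$, which implies \eqref{eq:whitney}.
\end{proof}

\subsection{Enforcing the K{\L} inequality}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
\textbf{1. A convex background.} Let $\phi$ vanish on $(-\infty,0]$ and have a continuous derivative that equals $\lambda_n$ at $\sigma_n$, is affine on each $[\sigma_{n+1},\sigma_n]$, and has slope $\alpha$ on $[\sigma_0,\infty)$. On $[\sigma_{n+1},\sigma_n]$ the slope of $\phi'$ is $(\lambda_n-\lambda_{n+1})\lambda_n/\delta_n$, which lies in $[0,8\alpha]$ by (P2). Thus $\phi'$ is non-decreasing and $8\alpha$-Lipschitz, and $\phi'^2\le16\alpha\phi$. Moreover $\phi(\sigma_n)-\phi(\sigma_{n+1})\in[\delta_n/2,\delta_n]$, so
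\begin{equation}\label{eq:phiE}
E_n/2\le\phi(\sigma_n)\le E_n .
\end{equation}
With $c_2=\kappa^2/4\le\alpha$, we claim that
\begin{equation}\label{eq:phiKL}
\phi'^2\ge c_2\,\omega(2\phi)\quad\text{on }\RR .
\end{equation}
This is trivial on $(-\infty,0]$. On $[\sigma_{n+1},\sigma_n]$ it follows from $\phi'\ge\lambda_{n+1}\ge\lambda_n/2$, (P1) and \eqref{eq:phiE}. On $[\sigma_0,\infty)$ it follows from $\phi'^2=\lambda_0^2+2\alpha(\phi-\phi(\sigma_0))$, because $\omega$ is $1$-Lipschitz.

Set $G=\phi'\circ\sigma$. This function is $\Lambda$-Lipschitz, and $\nabla(\phi\circ\sigma)=G\be$.

\textbf{2. A partition of unity along the trajectory.} Let $\eta\in(0,1/4]$ and $\varrho_n=\eta\lambda_n/\Lambda$. Going through $n=0,1,\dots$, put $n$ in a set $\mathcal N$ if $\|\bx^n-\bx^m\|\ge\varrho_m$ for all earlier $m\in\mathcal N$. Then every $\bx^n$ is within distance $\varrho_m$ of some $\bx^m$ with $m\in\mathcal N$. For $m\in\mathcal N$, let $B_m$ be the closed ball of center $\bx^m$ and radius $2\varrho_m$. On $B_m$,
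\begin{equation}\label{eq:ball}
|G-\lambda_m|\le2\eta\lambda_m\le\lambda_m/2,\qquad\|\nabla H-\bw^m\|\le2\eta\lambda_m .
\end{equation}
So the balls lie in $\{\sigma>0\}$, and they form a locally finite family there because $\lambda_m\to0$. Balls with a common point have radii within a factor $3$ of each other, and the distance between two centers is at least half the larger radius. By a volume comparison, each point belongs to at most $C$ balls.

Fix a smooth $\zeta:\Hi\to[0,1]$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. For $m\in\mathcal N$, let
\[
\zeta_m=\zeta\Big(\frac{\cdot-\bx^m}{\varrho_m}\Big),\qquad\chi_m=\zeta_m\prod_{k\in\mathcal N,\ k<m}(1-\zeta_k).
\]
Then $\chi_m\ge0$ is supported in $B_m$, and $\sum_m\chi_m=1-\prod_m(1-\zeta_m)\le1$, with equality at every $\bx^n$. By the bounded overlap and the comparability of the radii, $\|\nabla\chi_m\|\le C/\varrho_m$ and $\|\nabla^2\chi_m\|\le C/\varrho_m^2$.

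\textbf{3. Truncation of $H$.} We truncate the values of $H$ as well as its support. With $\nu_m=\eta\lambda_m\varrho_m$, define
\[
\widetilde H=\sum_{m\in\mathcal N}\chi_m\,\nu_m\tanh(H/\nu_m).
\]
This function vanishes outside the balls. On $\{\sigma>0\}$,
\[
\nabla\widetilde H=\Theta\,\nabla H+\sum_m\nu_m\tanh(H/\nu_m)\nabla\chi_m,\qquad\Theta:=\sum_m\chi_m\tanh'(H/\nu_m)\in[0,1].
\]
Since $H(\bx^n)=0$, we have $\widetilde H(\bx^n)=0$ and $\nabla\widetilde H(\bx^n)=\bw^n$. The sum involving $\nabla\chi_m$ has norm at most $C\eta G$. So \eqref{eq:w} and \eqref{eq:ball} give $\|\nabla\widetilde H\|\le CG$ and $\langle\nabla\widetilde H,\be\rangle\ge-(L-\frac14+C\eta)G$. We now fix $\eta$, depending only on $L$, so that $C\eta\le1/8$ in this last bound. Using also $G^2\le16\alpha\,\phi\circ\sigma$ and $\Lambda\ge8\alpha$, we obtain
\begin{equation}\label{eq:Ht}
\langle\nabla\widetilde H,\be\rangle\ge-\big(L-\tfrac18\big)G,\qquad|\widetilde H|\le\frac{4\eta^2G^2}\Lambda\le\frac12\,\phi\circ\sigma .
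\end{equation}

The $m$-th term of $\widetilde H$ has a Lipschitz gradient, and its Hessian is bounded almost everywhere by
\[
C\Big(\frac{\nu_m}{\varrho_m^2}+\frac{\lambda_m}{\varrho_m}+\Lambda+\frac{\lambda_m^2}{\nu_m}\Big)\le\frac{C\Lambda}{\eta^2}.
\]
By the bounded overlap, $\nabla\widetilde H$ is $C\alpha$-Lipschitz on the half-space $\{\sigma>0\}$. On this half-space $G\le8\alpha\sigma$, so $\widetilde H=O(\sigma^2)$ and $\nabla\widetilde H=O(\sigma)$. Since $\widetilde H=0$ on $\{\sigma\le0\}$, the function $\widetilde H$ is $C^1$ on $\Hi$ with a $C\alpha$-Lipschitz gradient, and \eqref{eq:Ht} holds everywhere.

\textbf{4. The objective.} Let $\mathbb B$ be a closed ball centered at $0$ that contains all the $B_m$, and let $d_{\mathbb B}$ be the distance to it. Define
\[
f=\phi\circ\sigma+\widetilde H+\frac\alpha2d_{\mathbb B}^2 .
\]
By \eqref{eq:Ht}, $f$ is non-negative and coercive, and $f(0)=0$. Its gradient is $C_2\alpha$-Lipschitz for some $C_2$ depending only on $L$. We fix $\alpha$ so that $LC_2\alpha\le1/2$. Then A4 and A5 hold with $\beta_{\ell,j}=C_2\alpha$. Assumptions A1, A3 and A6 are clear.

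On $\mathbb B$, \eqref{eq:Ht} gives $\langle\nabla f,\be\rangle\ge G/8$ and $f\le2\,\phi\circ\sigma$. By \eqref{eq:phiKL}, $\|\nabla f\|^2\ge c_2\,\omega(f)/(64L)$ there. Outside $\mathbb B$, we have $\nabla f(\bx)=G(\bx)\be+\alpha d_{\mathbb B}(\bx)\,\bx/\|\bx\|$. These two vectors have a non-negative inner product, because $\sigma\phi'(\sigma)\ge0$. Hence
\[
\|\nabla f\|^2\ge G^2+\alpha^2d_{\mathbb B}^2\ge c_2\Big(\omega(\phi\circ\sigma)+\frac\alpha2d_{\mathbb B}^2\Big)\ge c_2\,\omega(f).
\]
The global inequality is proved. It shows that $f$ vanishes at every critical point and that \eqref{eq:KL} holds there. At the other points \eqref{eq:KL} holds by continuity of $\nabla f$. So $f$ is of type $\omega$, and A2 holds.

Finally, $\nabla f(\bx^n)=\lambda_n\be+\bw^n=(\gamma_\ell^n)_\ell$, so $(\bx^n)$ is the sequence generated by \eqref{eq:algo}. By \eqref{eq:phiE}, $f(\bx^n)=\phi(\sigma_n)\in[E_n/2,E_n]$, which tends to $0$. If $\sum_nl_n=\infty$, then (a) holds by \eqref{eq:circle}. Otherwise (b) holds by (P4).
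\end{proof}

\section{Multilevel and other update rules}\label{sec:rules}

We say that a rule \emph{converges on} a class of problems if all its trajectories converge to critical points on all admissible problems of that class.

\subsection{Hierarchical rules}

It is shown in \cite{FLEX} that a multilevel forward-backward method for wavelet deblurring is an instance of \eqref{eq:algo}. In such a hierarchical rule the finest block, say block $L$, is updated only together with all the others. The effective time is then explicit.

\begin{corollary}\label{cor:multi}
Suppose that $\tau^n_L\le C\min_\ell\tau^n_\ell$ for all $n$ and some $C$. Then $T_n\asymp\sum_{k<n}\tau^k_L$. In particular:
\begin{enumerate}
\item \emph{Multilevel rules.} Let the non-zero steps be bounded away from zero, and let $N_n$ count the updates of block $L$ before iteration $n$. Whatever the coarse iterations are, the rule converges
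\begin{itemize}
\item on problems of exponent $1/2$ if and only if $N_n/\ln n\to\infty$;
\item on problems of exponent $\theta\in(1/2,1)$ if and only if $\sum_{n\ge1}n^{-1/2}(1+N_n)^{-1/(4\theta-2)}<\infty$;
\item on all K{\L} problems if and only if $\liminf_nN_n/n>0$.
\end{itemize}
\item \emph{Several time scales.} Let $\tau^n_\ell\asymp(n+1)^{-p_\ell}$ with $0\le p_1\le\dots\le p_L<1$. The rule converges on problems of exponent $\theta\in[1/2,1)$ if and only if $1-p_L>(2\theta-1)(1-p_1)$. It converges on all K{\L} problems if and only if $p_1=p_L$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound on $T_n$ is in Lemma~\ref{lm:time}. Since the rule is bounded, one-iteration windows satisfy $Y(\{k\})\ge c\,\tau^k_L$ for some $c>0$, which gives the lower bound. In the first case $t_n\asymp n$ and $T_n\asymp N_n$. In the second case $T(t)\asymp t^{(1-p_L)/(1-p_1)}$ for large $t$. Now apply Theorems~\ref{th:main} and~\ref{th:all} and Corollary~\ref{cor:theta}.
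\end{proof}

\begin{remark}\label{rk:steps}
The rules in item 2 update every block at every iteration, with non-summable steps. When $p_1<p_L$, they still fail on some admissible problem. So the lower bound on the step sizes that is used in the proof of \cite[Theorem 3.9]{FLEX} cannot simply be omitted, or replaced by non-summability.
\end{remark}

\subsection{Essentially cyclic and random rules}

\begin{corollary}\label{cor:density}
Consider the condition \textup{(D)}: for some $K$, the set $\mathcal D_K$ in \eqref{eq:DK} has positive lower density.
\begin{enumerate}
\item Suppose that $\tau^n_\ell\asymp\gamma_n$ for $\ell\in\II^n$, where $(\gamma_n)$ is non-increasing and non-summable. Then \textup{(D)} implies \eqref{eq:linear}. If $(\gamma_n)$ is constant, the two conditions are equivalent.
\item Condition \textup{(D)} holds almost surely if $(\II^n)$ is a stationary process in which each block is almost surely selected at least once. It also holds almost surely if, given the past, each block belongs to $\II^n$ with probability at least some fixed $p>0$.
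\end{enumerate}
\end{corollary}

\begin{proof}
1. For $j\in\mathcal D_K$ we have $Y([j,j+K))\ge c\gamma_{j+K}$ with $c>0$. Under (D), Lemma~\ref{lm:time} and summation by parts give $T_n\ge c't_n-C$ with $c'>0$. Conversely, let the non-zero steps be at least $\underline\tau>0$, so that $t_n\asymp n$. In a family attaining $T_n$, the windows with more than $K$ iterations contribute at most $n/(K^2\underline\tau)$. Each other window contributes at most $1$, and contributes only if it starts in $\mathcal D_K$. So $\mathcal D_K\cap[0,n)$ has at least $T_n-n/(K^2\underline\tau)$ elements. Under \eqref{eq:linear}, this gives (D) for large $K$.

2. In the stationary case, Birkhoff's theorem shows that the density of $\mathcal D_K$ is the conditional probability of $\{0\in\mathcal D_K\}$ given the invariant $\sigma$-field. It is almost surely positive on that event, and the union of these events over $K$ has probability one. In the second case, each event $\{kL\in\mathcal D_L\}$ has probability at least $p^L$ given the past before iteration $kL$. The strong law for bounded martingale differences concludes.
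\end{proof}

Taking $\mathcal D_K=\NN$ and $(\gamma_n)$ constant recovers \cite[Theorem 3.9]{FLEX}. For probabilities bounded below and non-vanishing steps, almost sure finite length was obtained in \cite{Yang} when the objective is continuous on its domain.

\subsection{The order within a cycle matters}

Neither the lengths of the cycles nor the update frequencies determine convergence. Take $L=3$, a constant step size and one block per iteration. Let the $k$-th cycle, for $k\geq1$, be
\[
\text{rule A:}\quad1,\ \underbrace{2,\dots,2}_{k},\ 3,\ \underbrace{2,\dots,2}_{k}\qquad\qquad\text{rule B:}\quad1,\ 3,\ \underbrace{2,\dots,2}_{2k}.
\]
The two cycles are permutations of each other. For rule A, a window with positive yield contains a whole run of $2$'s, and disjoint windows contain different runs. Hence $T_n=O(\sum_{k\le\sqrt n+1}1/k)=O(\ln n)$. By Corollary~\ref{cor:theta} and Proposition~\ref{prop:converse}, rule A has a non-convergent trajectory on a problem of exponent $1/2$. For rule B, the windows $(1,3,2)$ and Lemma~\ref{lm:time} give $T_n\asymp\sqrt n$ for large $n$. So rule B converges on problems of exponent $\theta\in[1/2,1)$ exactly when $\theta<3/4$.

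\section{Conclusion}

For a prescribed order and prescribed step sizes, the worst-case behavior of BC-PG on K{\L} problems is governed by the effective time. It decides whether the iterates converge to a critical point, and it gives the rate of the values when they do.

The necessity of the test concerns the whole class of problems with a given modulus. Our worst-case functions have Lipschitz gradients, but we do not claim that they are $C^2$ or semi-algebraic. For such smaller classes, and for exponents below $1/2$, the test remains sufficient and we leave the exact condition open. Greedy strategies, which choose the rule after seeing the objective, may also converge when the array they produce fails the test.

\appendix
\section{Auxiliary results for the convergence proofs}

\begin{lemma}\label{lm:modulus}\textbf{Existence of a modulus.}
For every $\varphi$ as in Definition~\ref{def:KL}, there is a modulus $\omega$ with $\omega(r)\le\varphi'(r)^{-2}$ for all small $r>0$.
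\end{lemma}

\begin{proof}
Fix $s_0\in(0,\eta)$. Let $q(0)=0$ and $q(s)=\min\{s,\varphi'(\min\{s,s_0\})^{-2}\}$ for $s>0$. This function is continuous, non-decreasing and positive on $(0,\infty)$, and $\int_0^1q^{-1/2}<\infty$. The map $s\mapsto s+q(s)$ is an increasing bijection of $\RR_+$, so we may define $\omega(s+q(s))=q(s)$. Then $\omega$ is non-decreasing and $1$-Lipschitz, it vanishes only at $0$, and $\omega\le q$. By a change of variables in the Stieltjes integral,
\[
\int_0^{1+q(1)}\omega^{-1/2}=\int_0^1\frac{ds+dq(s)}{\sqrt{q(s)}}=\int_0^1q^{-1/2}+2\sqrt{q(1)}<\infty .\qedhere
\]
\end{proof}

The last assertion of the next lemma is a form of Stechkin's inequality \cite{Stechkin}.

\begin{lemma}\label{lm:dyadic}\textbf{Dyadic estimates.}
Let $u:[1,\infty)\to\RR_+$ be non-increasing, and let $I(u)=\int_1^\infty\sqrt{u(t)/t}\,dt$. If $I(u)<\infty$, then $tu(t)\to0$. If $u(t)\to0$ and $p_j=u(2^j)-u(2^{j+1})$, then $I(u)\le4\sum_{j\ge0}\sqrt{2^jp_j}$. In particular, $I(R(c\,\cdot))<\infty$ for every profile $R$ and every $c>0$.
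\end{lemma}

\begin{proof}
For $t\ge2$, the integral over $[t/2,t]$ is at least $\frac12\sqrt{tu(t)}$, which proves the first claim. For the second,
\[
I(u)\le\sum_{j\ge0}\sqrt{2^ju(2^j)}\le\sum_{j\ge0}2^{j/2}\sum_{i\ge j}\sqrt{p_i}\le4\sum_{i\ge0}\sqrt{2^ip_i}.
\]
Finally, $v=\sqrt{\omega\circ R}=\sqrt{-R'}$ is non-increasing, and $\int_0^\infty v=\int_0^1\omega^{-1/2}<\infty$. For $u=R(c\,\cdot)$ we have $\sqrt{2^jp_j}\le\sqrt c\,2^jv(c2^j)$, which is summable.
\end{proof}

We use the $C^{1,1}$ extension theorem in the following form.

\begin{theorem}\label{th:whitney}\textbf{Whitney-Glaeser extension \cite{Whitney,Glaeser,ALM}.}
Let $S\subset\RR^d$, $M>0$, $h:S\to\RR$ and $w:S\to\RR^d$ satisfy, for all $x,y\in S$,
\[
\|w(y)-w(x)\|\le M\|y-x\|,\qquad|h(y)-h(x)-\langle w(x),y-x\rangle|\le M\|y-x\|^2 .
\]
Then there is $H\in C^1(\RR^d)$ with $H=h$ and $\nabla H=w$ on $S$, whose gradient is $C_dM$-Lipschitz for a constant $C_d$ depending only on $d$.
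\end{theorem}

\begin{thebibliography}{99}\small

\bibitem{ALM} D.~Azagra, E.~Le Gruyer, C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274 (2018).

\bibitem{BO} N.~Barabanov, R.~Ortega. On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting. \emph{Systems Control Lett.} 109 (2017).

\bibitem{BBJ} P.~B\'egout, J.~Bolte, M.~A.~Jendoubi. On damped second-order gradient systems. \emph{J. Differential Equations} 259 (2015).

\bibitem{BL} M.~Besan\c{c}on, T.~Q.~Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482 (2026).

\bibitem{BP} J.~Bolte, E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195 (2022).

\bibitem{BST} J.~Bolte, S.~Sabach, M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.} 146 (2014).

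\bibitem{FLEX} L.~Brice\~no-Arias, P.~Gon\c{c}alves, G.~Lauga, N.~Pustelnik, E.~Riccietti. A flexible block-coordinate forward-backward algorithm for non-smooth and non-convex optimization. arXiv:2510.26477 (2025).

\bibitem{CMP} Y.~Chitour, P.~Mason, D.~Prandi. Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. arXiv:2006.02935 (2020).

\bibitem{CPR} E.~Chouzenoux, J.-C.~Pesquet, A.~Repetti. A block coordinate variable metric forward-backward algorithm. \emph{J. Global Optim.} 66 (2016).

\bibitem{FGP} P.~Frankel, G.~Garrigos, J.~Peypouquet. Splitting methods with variable metric for Kurdyka-{\L}ojasiewicz functions and general convergence rates. \emph{J. Optim. Theory Appl.} 165 (2015).

\bibitem{Glaeser} G.~Glaeser. \'Etude de quelques alg\`ebres tayloriennes. \emph{J. Analyse Math.} 6 (1958).

\bibitem{LTP} P.~Latafat, A.~Themelis, P.~Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. \emph{Math. Program.} 193 (2022).

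\bibitem{Lauga} G.~Lauga. A block-coordinate descent framework for non-convex composite optimization. Application to sparse precision matrix estimation. arXiv:2601.21467 (2026).

\bibitem{MO} K.~T.~Mynbaev, M.~O.~Otelbaev. \emph{Weighted Function Spaces and the Spectrum of Differential Operators} (in Russian). Nauka, Moscow (1988).

\bibitem{Powell} M.~J.~D.~Powell. On search directions for minimization algorithms. \emph{Math. Program.} 4 (1973).

\bibitem{RW} R.~T.~Rockafellar, R.~J.-B.~Wets. \emph{Variational Analysis}. Springer (1998).

\bibitem{Shen} Z.~Shen. $L^p$ estimates for Schr\"odinger operators with certain potentials. \emph{Ann. Inst. Fourier} 45 (1995).

\bibitem{Stechkin} S.~B.~Stechkin. On absolute convergence of orthogonal series. \emph{Dokl. Akad. Nauk SSSR} 102 (1955).

\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx, F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161 (2017).

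\bibitem{TB} P.~Tseng, D.~P.~Bertsekas. Relaxation methods for problems with strictly convex separable costs and linear constraints. \emph{Math. Program.} 38 (1987).

\bibitem{Whitney} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36 (1934).

\bibitem{XY} Y.~Xu, W.~Yin. A globally convergent algorithm for nonconvex optimization based on block coordinate update. \emph{J. Sci. Comput.} 72 (2017).

\bibitem{Yang} W.~Yang. Randomized block and parallel proximal linearization without mandatory sweeps. arXiv:2612.27491 (2026).

\bibitem{YJLY} Z.~Yang, L.~Jiang, T.~Liu, M.-C.~Yue. An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438 (2026).

\end{thebibliography}

\end{document}
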